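# The complex homographic best approximation problem: alternation, exact formulas, and loss of uniqueness in higher degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The transmission conditions of optimized Schwarz algorithms for $-\Delta+\eta$, with $\eta$ complex, solve a weighted min-max problem over polynomials of degree $n$. For $n\le1$ (Robin and Ventcel conditions) we prove that the solution is unique for every overlap and is characterized by alternation. For each $n\ge2$, uniqueness fails for some data. For $\operatorname{Im}\eta>0$ we solve the non-overlapping Robin problem on every bounded frequency interval. For arbitrary overlap we give exact variational formulas when the symbol at the lowest frequency has argument at most $\pi/3$ (Robin) or $\pi/4$ (Ventcel). Beyond $\pi/3$ we give an approximate Robin parameter with a uniform error bound, in a regime which includes the damped Helmholtz equation at high frequency.

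MSC: 30E10; 41A50; 41A52; 65N55

Keywords: Complex best approximation; Alternation; Optimized Schwarz algorithms; Ventcel conditions.

## 1 Introduction

In an optimized Schwarz algorithm, neighboring subdomains exchange the quantity $\partial_nu+P(-\Delta_{\mathbf y})u$, where $\mathbf y$ is the variable along the interface. The polynomial $P$ is chosen to make the iteration as fast as possible. Degree $0$ gives Robin conditions and degree $1$ gives Ventcel conditions, see [5, 6].

For the operator $-\Delta+\eta$, $\eta\in\mathbb C\setminus(-\infty,0]$, and two half-spaces with overlap $L\ge0$, Fourier analysis leads to the convergence factor
$$\delta_L(P,k)=\left|\frac{\omega(k)-P(k^2)}{\omega(k)+P(k^2)}\right|e^{-L\operatorname{Re}\omega(k)},\qquad \omega(k)=\sqrt{k^2+\eta},$$
and to the problem
$$\delta_L^*=\inf_{P\in\mathbf P_n(\mathbb C)}h_L(P),\qquad h_L(P)=\sup_{k\in K}\delta_L(P,k).\tag{1.1}$$
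Here $\mathbf P_n(\mathbb C)$ is the space of polynomials of degree at most $n$, and $K=[k_{\min},k_{\max}]$ with $0\le k_{\min}<k_{\max}$. We allow $k_{\max}=+\infty$ when $L>0$. The values of $\omega$ at the endpoints are $\omega_{\min},\omega_{\max}$, with arguments $\theta_{\min},\theta_{\max}$. For $n=0$ we write $\ell$ instead of $P$.

We first recall what is known. Bennequin, Gander and Halpern [1] proved that (1.1) is well posed for $L=0$, and for small $L$ when $K$ is bounded. With Gouarin [2], they removed these restrictions for Robin conditions in a symmetric setting, where the best parameters are real. Their uniqueness results for Ventcel conditions still require small $L$. Dolean, Gander and Kyriakis [4] give small-overlap asymptotics for complex $\eta$ and many subdomains, with real parameters.

The fully complex problem was studied for $n=0$ by Delourme and Halpern [3]. They proved uniqueness for every $L$, and showed that alternation at two points is sufficient for optimality. For $L=0$ they obtained $\ell^*=\sqrt{\omega_{\min}\omega_{\max}}$ when $\theta_{\min}\le\pi/4$. Their other formulas hold for fixed $\eta$, with $k_{\max}$ large enough or $L$ small enough. They ask for an extension of alternation to degree $n$, for the solution of the Ventcel problem, and for formulas which remain valid when $\eta$ varies with the mesh [3, §§5.2–5.3].

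We prove the following five results.

### 1.A Well-posedness

*Problem (1.1) always has a solution. If $n\le1$, it is unique for every $L\ge0$.*

*For each $n\ge2$ there is a bounded interval $K$ such that, for every sufficiently large $L$, uniqueness fails for some $\eta$ with $|\eta|=1$. If $n\ge3$, one can take $\operatorname{Im}\eta>0$.*

### 1.B Alternation

We say that $P$ **alternates** if there are distinct $k_1,\dots,k_r\in K$ and $p_1,\dots,p_r>0$, $r\ge 1$, such that, with $\omega_j=\omega(k_j)$ and $z_j=P(k_j^2)$,
$$\delta_L(P,k_j)=h_L(P),\qquad \operatorname{Re}(z_j\bar\omega_j)>0,\qquad \sum_{j=1}^r\frac{p_j\,\omega_j\,Q(k_j^2)}{z_j^2-\omega_j^2}=0\quad\forall Q\in\mathbf P_n(\mathbb C).\tag{1.2}$$

*An alternating polynomial is the unique solution of (1.1). Conversely, if $n\le1$ or $L=0$, the solution alternates, with $n+2\le r\le2n+3$.*

In the next three statements we assume $\operatorname{Im}\eta=2\mu>0$. Dividing $k,\omega,P$ by $\sqrt\mu$ and multiplying $L$ by $\sqrt\mu$, **we normalize $\mu=1$**. Then $\omega(k)$ describes the arc
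$$w(x)=x+\frac ix,\qquad a:=\operatorname{Re}\omega_{\min}\le x\le b:=\operatorname{Re}\omega_{\max}.$$

### 1.C Exact formulas: non-overlapping Robin case

*Let $n=0$ and $L=0$. Assume $ab\ge1$; the symmetry $x\mapsto1/x$, $\ell\mapsto i\bar\ell$ reduces the other case to this one. Set*
$$s_1=\max\Big(a,\frac1{\sqrt{ab}}\Big),\qquad \Lambda(s)=s^2+\frac1{s^2}+2sb+\frac2{sb},\qquad\Lambda_1=\Lambda(s_1).$$
*Exactly one of the following holds.*

1. *$|w(a)w(b)|\le\Lambda_1$. Then $\ell^*=\sqrt{w(a)w(b)}$.*
2. *$|w(s_1)w(b)|\le\Lambda_1<|w(a)w(b)|$. Then*
$$\ell^*=\sqrt{\Lambda_1}\,\frac c{|c|},\qquad c=w(s_1)+\frac{w(a)+w(b)}2.$$
3. *$\Lambda_1<|w(s_1)w(b)|$. Then $\ell^*=\sqrt{w(s)w(b)}$, where $s$ is the only root in $(s_1,b)$ of $\Lambda(s)=|w(s)w(b)|$.*

*In all cases $\delta_0^*=\delta_0(\ell^*,k_{\max})$.*

Case 2 is a new regime. In its interior, three alternation points are needed.

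### 1.D Exact formulas: arbitrary overlap

Let $n\le1$ and $k_0<\dots<k_{n+1}$. Put
$$\omega_j=\omega(k_j),\qquad x_j=\operatorname{Re}\omega_j,\qquad\lambda_j=\prod_{i\ne j}(k_j^2-k_i^2)^{-1},\qquad d_j=\varepsilon-Lx_j.$$
Let $\varepsilon(k_0,\dots,k_{n+1})$ be the only root $\varepsilon>Lx_{n+1}$ of
$$|Z|=\sum_j\frac{|\lambda_j\omega_j|}{\sinh d_j},\qquad Z=\sum_j\lambda_j\omega_j\coth d_j.\tag{1.3}$$
This root has a closed form if $n=0$ or $L=0$, see (3.2) and (3.3).

*Suppose that $n=0$ and $\theta_{\min}\le\pi/3$, or that $n=1$ and $\theta_{\min}\le\pi/4$. For every $L\ge0$ and every admissible $k_{\max}$, the optimal convergence factor attains its maximum at exactly $n+2$ points, the first being $k_0=k_{\min}$. The others form the unique minimizer in*
$$-\log\delta_L^*=\min_{k_{\min}<k_1<\dots<k_{n+1}\le k_{\max}}\varepsilon(k_{\min},k_1,\dots,k_{n+1}),\tag{1.4}$$
*and the solution is determined by its values at these points:*
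$$P^*(k_j^2)=\omega_j\coth d_j-\operatorname{sign}(\lambda_j)\frac{|\omega_j|}{\sinh d_j}\frac Z{|Z|}.\tag{1.5}$$
*If $L=0$, then $k_{n+1}=k_{\max}$. If $L>0$, then $k_{n+1}=\min(k_{\max},k_\infty)$, where $k_\infty$ is the last of these points for $K=[k_{\min},+\infty)$. For $n=0$, the bound $\pi/3$ cannot be increased.*

### 1.E Operational formulas, uniform in the data

Let $n=0$, $L\ge0$, $\theta_{\min}\ge\pi/3$ and $\theta_{\max}\le\pi/6$. For $\varepsilon>0$ set
$$A=\frac1a,\quad B=\max_{0\le x\le b}x\Big(1-\frac{Lx}\varepsilon\Big),\quad\xi=\max\Big(B,\frac A{\sqrt3}\Big),\quad\zeta=\max\Big(A,\frac B{\sqrt3}\Big).$$
Let $\varepsilon_0$ be the only positive root of $\varepsilon^2=8\sqrt{\xi\zeta}/(\xi^2+\zeta^2)$. With $\xi,\zeta$ evaluated at $\varepsilon_0$, define
$$\ell^{op}=\frac{\varepsilon_0}2(\xi+i\zeta),\qquad\varrho=\varepsilon_0^2+\frac L{\varepsilon_0}.$$
*There are absolute constants $C,\varrho_0>0$ such that, if $\varrho\le\varrho_0$,*
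$$(1-C\varrho)\varepsilon_0\le-\log h_L(\ell^{op})\le-\log\delta_L^*\le(1+C\varrho)\varepsilon_0,\qquad\Big|\frac{\ell^*}{\ell^{op}}-1\Big|\le C\sqrt\varrho.$$

Several of our tools are classical. Condition (1.2) adapts the criterion of Kolmogorov and Rivlin–Shapiro, and (1.4) follows the idea of de la Vallée Poussin's lower bounds, see [9]. The use of discs as level sets comes from [1, 2]. Optimal enclosing circles were used for the complex Cayley transform on polygons in [7]. The reflection of parameters into the first quadrant is in [3, Theorem 2.2]. The main new ingredient is a count of the critical points of the convergence factor by the argument principle (Proposition 3.3). It requires no small parameter.

Section 2 proves 1.A and 1.B. Section 3 proves 1.C, 1.D and 1.E. Section 4 gives two applications, and Section 5 lists the cases which remain open.

## 2 Well-posedness of the best approximation problem

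### 2.1 Notations

Let $\Gamma=\omega(K)$. We write $\delta_L(P,k)$ or $\delta_L(P,\omega)$ as convenient, with the value $+\infty$ at a pole. A point is **extremal** if $\delta_L(P,k)=h_L(P)$. Since $P(\omega^2-\eta)-\omega$ is a nonzero polynomial in $\omega$, we always have $h_L(P)>0$.

For $z\in\mathbb C$ and $\delta_0=\delta_0(z,\omega)=|\omega-z|/|\omega+z|$,
$$\tanh(-\log\delta_0)=\frac{1-\delta_0^2}{1+\delta_0^2}=\frac{2\operatorname{Re}(z\bar\omega)}{|z|^2+|\omega|^2}.\tag{2.1}$$
Hence, for $d>0$,
$$\delta_0(z,\omega)\le e^{-d}\iff|z-\omega\coth d|\le\frac{|\omega|}{\sinh d}.\tag{2.2}$$

If $n\le1$, write $P(k^2)=q_0+q_1\omega^2$. Call **roots** the zeros $\ell_1,\dots,\ell_m$ of $q_1X^2-X+q_0$, so that $1\le m\le n+1$. We have the familiar factorization (cf. [5])
$$\delta_0(P,\omega)=\prod_{j=1}^m\left|\frac{\omega-\ell_j}{\omega+\ell_j}\right|.\tag{2.3}$$
Any single number is the root of a constant $P$. Any pair with $\ell_1+\ell_2\ne0$ is obtained with $q_1=1/(\ell_1+\ell_2)$ and $q_0=q_1\ell_1\ell_2$.

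### 2.2 Existence, uniqueness and alternation

**Theorem 2.1.**

1. *Problem (1.1) has a solution.*
2. *If $P$ alternates at $r$ points, then $r\ge n+2$, and $P$ is the unique solution of the min-max problem on these points. It is therefore the unique solution on $K$.*
3. *If $n\le1$ or $L=0$, every solution alternates, with $r\le2n+3$.*

*Proof.* **Existence.** The constant $P=\omega_{\min}$ satisfies $\delta_0<1$ on $\Gamma$, and the supremum defining $h_L(P)$ is attained. As $\operatorname{Re}\omega$ increases with $k$, this gives $\delta_L^*<e^{-L\operatorname{Re}\omega_{\min}}$.

Fix $\delta$ strictly between these two numbers, and choose $n+1$ points near $k_{\min}$ at which $\delta e^{L\operatorname{Re}\omega}<1$. By (2.2), the condition $h_L(P)\le\delta$ confines the values of $P$ at these points to fixed discs. So $\{h_L\le\delta\}$ is bounded and nonempty. Since $h_L$ is lower semicontinuous, it attains its infimum.

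**Sufficiency.** Put $V(k)=\omega(k)/(P(k^2)^2-\omega(k)^2)$. The numbers $p_jV(k_j)$ are nonzero, so Lagrange interpolation in (1.2) forces $r\ge n+2$.

The set $\{z:\delta_0(z,\omega_j)\le\delta_0(z_j,\omega_j)\}$ is a disc, because $\operatorname{Re}(z_j\bar\omega_j)>0$. The differential of $\log\delta_0(\cdot,\omega_j)$ at $z_j$ is $z\mapsto2\operatorname{Re}(V(k_j)z)$. Every $z\ne z_j$ in this disc therefore satisfies $\operatorname{Re}(V(k_j)(z-z_j))<0$.

Suppose that $\delta_L(\tilde P,k_j)\le h_L(P)$ for all $j$. Taking real parts in (1.2) with $Q=\tilde P-P$ gives $\tilde P(k_j^2)=z_j$ for all $j$. Hence $\tilde P=P$.

**Necessity.** Let $P$ be a solution. We first show that
$$\delta_0(P,\omega)<1\quad\text{on }\Gamma.\tag{2.4}$$
For $L=0$ this follows from $\delta_0^*<1$.

Now let $n\le1$ and $L\ge0$. By conjugation we may assume $\operatorname{Im}\eta\ge0$. Let $\mathcal Q$ be the closed first quadrant without the origin if $\operatorname{Im}\eta>0$, and $(0,+\infty)$ if $\eta>0$. A root in $\mathcal Q$ gives a factor smaller than $1$ in (2.3).

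Suppose some root lies outside $\mathcal Q$. Replace each such root $\ell$ by $1$ if $\ell=0$. If $\ell\neq0$, replace it by $|\ell|$ when $\eta>0$, and by $|\operatorname{Re}\ell|+i|\operatorname{Im}\ell|$ otherwise. By (2.1), the corresponding factor decreases strictly at every point of $\Gamma$. The new roots lie in $\mathcal Q$, so they define some $\tilde P\in\mathbf P_n(\mathbb C)$ which satisfies (2.4). The supremum $h_L(\tilde P)>0$ is attained, and comparison at a maximum point gives $h_L(\tilde P)<h_L(P)$, a contradiction. So all the roots lie in $\mathcal Q$, and (2.4) holds.

By (2.4), the set $E$ of extremal points is compact and nonempty. Consider the convex hull of the vectors $(V(k)k^{2i})_{0\le i\le n}$, $k\in E$, in $\mathbb R^{2n+2}$. If it contains $0$, Carathéodory's theorem gives (1.2) with $r\le2n+3$.

Otherwise there is $Q\in\mathbf P_n(\mathbb C)$ with $\operatorname{Re}(V(k)Q(k^2))<0$ on $E$. On a compact interval of $K$ containing $E$, the function $\delta_L(P+tQ,\cdot)$ then stays below $\delta_L^*$ for small $t>0$. Indeed, it decreases with $t$ near $E$, and it has a fixed margin away from $E$. This is a contradiction if $K$ is bounded.

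If $K$ is unbounded, then $n\le1$ and $L>0$. Write $P+tQ=q_0(t)+q_1(t)\omega^2$. If $n=1$, perturb $Q$ so that its coefficient of degree one is not real. We have $\operatorname{Re}q_1(0)\ge0$, because the roots lie in $\mathcal Q$. So for small $t\ge0$, $q_1(t)$ stays in a closed sector which excludes the negative axis. Since $\arg\omega\to0$ at infinity,
$$|1+q_1(t)\omega|\ge c\,(1+|q_1(t)\omega|)$$
for large $\omega$, with $c>0$ independent of $t$. Thus $\delta_0(P+tQ,\omega)$ is uniformly bounded for large $\omega$, and $\delta_L(P+tQ,\cdot)\le\delta_L^*/2$ outside a fixed compact interval. The contradiction persists. $\square$

*Remark 2.1.* For $n=L=0$, the same proof applies to any finite subset of $K$ with at least two points.

### 2.3 Loss of uniqueness for $n\ge2$

For large $L$, the solutions are close to a Taylor polynomial of $\omega$. We move $\eta$ so that a pole of the convergence factor has to cross $K$, which a continuous family of solutions cannot do.

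**Theorem 2.2.** *Let $n\ge2$. There is a bounded interval $K$ such that, for all large $L$, (1.1) has at least two solutions for some $\eta=e^{2i\theta}$ with $|\theta|<\pi/2$. If $n\ge3$, one can take $\theta>0$.*

*Proof.* **Step 1: the Taylor polynomial.** Let $S$ be the Taylor polynomial of degree $n$ of $f(u)=\sqrt{1+u}$ at $0$. Cauchy's formula on $\mathbb C\setminus(-\infty,-1]$ gives
$$f(u)-S(u)=\frac{(-1)^nu^{n+1}}\pi\int_1^\infty\frac{\sqrt{s-1}}{s^{n+1}(s+u)}\,ds.$$
The integral is nonreal for nonreal $u$, and positive for $u\ge-1$. So $f-S$ vanishes only at $0$, and $S>f\ge0$ on $[-1,0)$.

The polynomial $S^2-1-u$ has $n-1$ nonzero roots. By the above, and since $S^2>1+u$ for $u<-1$, they lie outside $(-\infty,0]$ and are zeros of $S+f$. From
$$2(1+u)S'-S=(2n-1)\binom{1/2}nu^n$$
we see that $(S/f)'$ vanishes only at $0$. Hence these zeros are simple, and at most one of them is positive.

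Choose one of them, $u_0=t_0e^{-2i\theta_0}$, with $t_0>0$ and $0\le\theta_0<\pi/2$. If $n\ge3$, choose $\theta_0>0$. Let $t=k^2$ range over $[0,2t_0]$. For $\eta=e^{2i\theta}$,
$$\omega=\omega_\theta(t)=e^{i\theta}f(te^{-2i\theta}),\qquad\text{and we set}\quad S_\theta(t)=e^{i\theta}S(te^{-2i\theta}).$$
Fix a small closed disc $D$ centered at $t_0$, and then a small closed interval $J$ centered at $\theta_0$. For $\theta\in J$, the only zero of $S_\theta+\omega_\theta$ in $D$ is the interior point $t_0e^{2i(\theta-\theta_0)}$.

Below, $L$ is large, and the positive constants $c,C,t_1$ are independent of $L$ and of $\theta\in J$. On $[0,2t_0]$ we have $ct\le\operatorname{Re}\omega_\theta(t)-\cos\theta\le Ct$.

**Step 2: an upper bound.** Take $P=S_\theta+\gamma t^n$ with $|\gamma|\le1/L$. On a small interval $[0,t_1]$ we have $|P+\omega_\theta|\ge1$, so
$$e^{L\cos\theta}\delta_L\le C\,(t^{n+1}+t^n/L)\,e^{-cLt}\le CL^{-n-1}.$$
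The curve $-(S_\theta+\omega_\theta)/t^n$, $t\in[t_1,2t_0]$, has bounded length. Its $L^{-3}$-neighborhood has area $\mathcal O(L^{-3})$, so $\gamma$ can be chosen outside it. Then $e^{L\cos\theta}\delta_L\le CL^3e^{-cLt_1}$ on $[t_1,2t_0]$. Therefore
$$\delta_L^*\le CL^{-n-1}e^{-L\cos\theta}.$$

**Step 3: location of the solutions.** Let $P$ be any solution. At the points $t=j/L$, $0\le j\le n$, Step 2 gives $\delta_0\le CL^{-n-1}$, and hence $|P-S_\theta|\le CL^{-n-1}$. Interpolation in the variable $Lt$ shows that all coefficients of $P-S_\theta$ are $\mathcal O(1/L)$.

By Rouché's theorem, $P+\omega_\theta$ has exactly one zero in $D$, and this zero is $t_0e^{2i(\theta-\theta_0)}+o(1)$ as $L\to\infty$. It is not real, since $h_L(P)<\infty$.

**Step 4: conclusion.** Fix a large $L$, and suppose that the solution $P_\theta$ is unique for every $\theta\in J$. The family $(P_\theta)$ is bounded, and $h_L$ is a continuous function of $(\theta,P)$ with values in $[0,+\infty]$. So limits of solutions are solutions, and $P_\theta$ is continuous in $\theta$.

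The imaginary part of the zero found in Step 3 is then continuous on $J$ and never vanishes. But it has opposite signs at the two ends of $J$, a contradiction. $\square$

Theorems 2.1 and 2.2 prove 1.A and 1.B.

## 3 Characterization of the optimal parameters

Throughout this section $\operatorname{Im}\eta=2$, so that $\Gamma=w([a,b])$. The argument $\theta$ of $w(x)$ satisfies $\tan\theta=x^{-2}$.

### 3.1 The non-overlapping Robin case

*Proof of 1.C.* The reduction to $ab\ge1$ follows from $i\overline{w(x)}=w(1/x)$. The function $|w(x)|$ decreases on $(0,1]$ and is invariant under $x\mapsto1/x$. Hence
$$|w(s_1)|\le|w(a)|\le|w(b)|,$$
and exactly one of the three cases holds. Note also that $s_1<b$.

**Discs and quartics.** By (2.2) with the variables exchanged, $\{\omega:\delta_0(\ell,\omega)\le e^{-d}\}$ is a disc with center $c=\ell\coth d$. It contains $w(x)$ if and only if
$$F(x):=x^4-2(\operatorname{Re}c)\,x^3+|\ell|^2x^2-2(\operatorname{Im}c)\,x+1\le0.$$
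For $u<v$, the value $\ell=\sqrt{w(u)w(v)}$ alternates on $\{w(u),w(v)\}$ with $p_1=p_2$. It therefore solves this two-point problem. Let $F_{u,v}$ be the quartic of its optimal disc. If $u,v\in[a,b]$ and $F_{u,v}\le0$ on $[a,b]$, then $\ell^*=\sqrt{w(u)w(v)}$.

Let $F$ be any monic quartic with $F(0)=1$ and $F(u)=F(v)=0$, and let $\Lambda$ be its coefficient of $x^2$. Then $F_{u,v}-F$ has degree at most three and vanishes at $0,u,v$. Comparing the coefficients of $x^2$ gives
$$F_{u,v}(x)-F(x)=\frac{|w(u)w(v)|-\Lambda}{u+v}\;x(x-u)(v-x).\tag{3.1}$$
We apply this to
$$H_s(x)=(x-s)^2(x-b)\Big(x-\frac1{s^2b}\Big),\qquad s_1\le s<b.$$
Its coefficient of $x^2$ is $\Lambda(s)$. Since $1/(s^2b)\le a$, we have $H_s\le0$ on $[a,b]$. Moreover $H_{s_1}(a)=0$.

**Case 1.** By (3.1), $F_{a,b}\le H_{s_1}\le0$ on $[a,b]$.

**Case 3.** Since $\Lambda(b)>|w(b)|^2$, the equation $\Lambda(s)=|w(s)w(b)|$ has a root in $(s_1,b)$. For any such root, (3.1) gives $F_{s,b}=H_s\le0$ on $[a,b]$, so $\ell^*=\sqrt{w(s)w(b)}$. The root is unique because $\ell^*$ is.

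**Case 2.** Here $s_1>a$, and $H_{s_1}$ has the roots $a,s_1,s_1,b$. Using $|w(a)w(s_1)|\le|w(s_1)w(b)|\le\Lambda_1$ in (3.1), we get
$$F_{a,b}(s_1)>0,\qquad F_{s_1,b}(a)\ge0,\qquad F_{a,s_1}(b)\ge0.$$
So the optimal disc of two of the points $w(a),w(s_1),w(b)$ never has the third in its interior.

Consider the optimal disc of the three-point problem. If one point were interior to it, Remark 2.1 would give alternation at the other two, and the disc would be their optimal disc. This has just been excluded. Hence its quartic vanishes at $a,s_1,b$, and equals $H_{s_1}$.

This disc contains $\Gamma$, so it is optimal for $\Gamma$. The coefficients of $H_{s_1}$ give $|\ell^*|^2=\Lambda_1$ and $2c=w(a)+2w(s_1)+w(b)$.

In all three cases $w(b)$ lies on the optimal circle, which gives $\delta_0^*$. $\square$

*Remark 3.1.* Take $\eta=-\frac{80}9+2i$ and $K=[0,\sqrt{160}/3]$. Then $a=1/3$, $b=3$, and Case 2 gives
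$$\ell^*=\sqrt{13/3}\,(1+i),\qquad\delta_0^*=(8-\sqrt{39})/5.$$
Whenever both inequalities of Case 2 are strict, as they are here, $|\ell^*|^2\ne|w(u)w(v)|$ for every pair of extremal points. The two-point condition of [3] is therefore not necessary for optimality.

*Remark 3.2.* If $\theta_{\min}>\pi/3$, then $|w(a)|>2a$. So Case 3 holds for large $b$, as found in [3, Theorem 3.3], and $k_{\min}$ is not extremal. This proves the last assertion of 1.D.

### 3.2 The problem on $n+2$ points

**Lemma 3.1.** *Let $n\le1$ and $k_0<\dots<k_{n+1}$. Equation (1.3) has exactly one root $\varepsilon>Lx_{n+1}$, and*
$$\min_P\max_j\delta_L(P,k_j)=e^{-\varepsilon}.$$
*The minimizer is unique, is given by (1.5), and satisfies $\delta_L(P,k_j)=e^{-\varepsilon}$ for all $j$.*

*Proof.* Numbers $z_j$ are the values at $k_j^2$ of a polynomial in $\mathbf P_n(\mathbb C)$ if and only if $\sum\lambda_jz_j=0$.

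Let $\varepsilon>Lx_{n+1}$. The constraints $\delta_L(P,k_j)\le e^{-\varepsilon}$ place each $z_j$ in the disc (2.2) with $d=d_j$. As the $z_j$ range over these discs, $\sum\lambda_jz_j$ fills the disc with center $Z$ and radius $\rho=\sum|\lambda_j\omega_j|/\sinh d_j$. So the constraints can be met if and only if $|Z|\le\rho$.

If $|Z|=\rho$, they are met only by the boundary points (1.5). Then $e^{-\varepsilon}$ is the minimum value. In particular (1.3) has at most one root.

For existence, take the polynomial with roots $\omega_0,\dots,\omega_n$ in (2.3). It has $\delta_0=0$ at these points and $0<\delta_0<1$ at $\omega_{n+1}$. So $|Z|\le\rho$ for some $\varepsilon>Lx_{n+1}$. This also shows that $\sum\lambda_j\omega_j\ne0$, so $|Z|>\rho$ for large $\varepsilon$. A root exists by continuity. $\square$

For $n=0$, we square (1.3) and multiply by $2\sinh d_0\sinh d_1$ to obtain
$$|\omega_0-\omega_1|^2\cosh(d_0+d_1)=|\omega_0+\omega_1|^2\cosh(d_0-d_1)+4|\omega_0\omega_1|.$$
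The two discs are tangent, and $\ell$ is their point of contact. Hence
$$\begin{aligned}\varepsilon(k_0,k_1)&=\frac L2(x_0+x_1)+\frac12\operatorname{arcosh}\frac{4|\omega_0\omega_1|+|\omega_0+\omega_1|^2\cosh L(x_1-x_0)}{|\omega_0-\omega_1|^2},\\ \ell&=\frac{|\omega_1|\,\omega_0\cosh d_0+|\omega_0|\,\omega_1\cosh d_1}{|\omega_1|\sinh d_0+|\omega_0|\sinh d_1}.\end{aligned}\tag{3.2}$$
For $n=1$ and $L=0$, the identity $\sum\lambda_j\omega_j=-\prod_{i<j}(\omega_i+\omega_j)^{-1}$ gives
$$\cosh\varepsilon(k_0,k_1,k_2)=\frac{|\omega_0|(k_2^2-k_1^2)+|\omega_1|(k_2^2-k_0^2)+|\omega_2|(k_1^2-k_0^2)}{|\omega_0-\omega_1|\,|\omega_0-\omega_2|\,|\omega_1-\omega_2|}.\tag{3.3}$$

### 3.3 Variations of the convergence factor

Let $n\le1$, and let $\ell_1,\dots,\ell_m$ be the roots of the solution $P^*$. The extremal points correspond to the global minima on $[a,b]$ of
$$G(x)=Lx+\sum_{j=1}^m\log\left|\frac{w(x)+\ell_j}{w(x)-\ell_j}\right|.$$
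For $\vartheta\in[\theta_{\min},\pi/2)$, put $x_\vartheta=\sqrt{\cot\vartheta}\le a$ and $\omega_\vartheta=w(x_\vartheta)$. We first locate the roots by an argument of Gauss–Lucas type (cf. [8]).

**Lemma 3.2.** *Every root $\ell$ satisfies*
$$0<\arg(\ell^2-\omega_\vartheta^2)<\vartheta,\qquad0<\arg\ell<\vartheta.\tag{3.4}$$
*In particular $\operatorname{Im}\ell^2>2$, and $G$ is real analytic on $(0,+\infty)$.*

*Proof.* The expression $P^*(k^2)^2-\omega^2$ is a nonzero multiple of $\prod_j(\ell_j^2-\omega^2)$. In (1.2), take for $Q$ this product with the factor of $\ell$ omitted. We obtain $\sum p_i\omega_i/(\ell^2-\omega_i^2)=0$.

Order the alternation points by increasing $k_i$. Put $c_i=p_i|\ell^2-\omega_i^2|^{-2}$ and $\tau_i=\omega_i^2-\omega_\vartheta^2$. The $\tau_i$ are real, nonnegative and increasing. Conjugating the last identity gives
$$\ell^2-\omega_\vartheta^2=\frac{U_1}{U_0},\qquad U_1=\sum c_i\tau_i\bar\omega_i,\qquad U_0=\sum c_i\bar\omega_i.$$
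Both $U_0$ and $U_1$ have their argument in $[-\vartheta,0)$. Since $\arg\omega_i$ decreases with $i$,
$$\operatorname{Im}(U_1\bar U_0)=\sum_{i<j}c_ic_j(\tau_j-\tau_i)\operatorname{Im}(\omega_i\bar\omega_j)>0.$$
This proves the first part of (3.4). It follows that $0<\arg\ell^2<2\vartheta$. The second part follows, since $\ell\in\mathcal Q$ by the proof of Theorem 2.1. $\square$

**Proposition 3.3.** *Let $L\ge0$, and let $\ell_1,\dots,\ell_m$ be any numbers satisfying (3.4). Suppose that $\vartheta=\pi/4$, or that $\vartheta=\pi/3$ and $m=1$. Then $G'(x_\vartheta)>0$, and $G$ has at most $m$ local maxima in $(x_\vartheta,+\infty)$.*

*Proof.* Assume first that $L>0$.

**Step 1: a rational form of $G'$.** Put $v=e^{i\theta}$ with $\theta=\arg w(x)$. Then
$$w(x)^2=W(v):=\frac{4i}{1-v^{-4}},\qquad w'(x)=\frac1{v\chi(v)},\qquad\chi(v)=\frac{v+v^{-1}}2.$$
Since $G'=L+2\operatorname{Re}\sum\ell_jw'/(\ell_j^2-w^2)$, we have $G'(x)=g(v)$, where
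$$g=L+\frac1\chi\sum_{j=1}^m(X_j+Y_j),\qquad X_j(v)=\frac{\ell_j}{v(\ell_j^2-W(v))},\qquad Y_j(v)=\overline{X_j(1/\bar v)}.$$
The function $g$ is rational, and $g(1/\bar v)=\overline{g(v)}$.

The interval $(x_\vartheta,+\infty)$ corresponds to the arc of the unit circle inside the sector $\Sigma=\{0<\arg v<\vartheta\}$. On $\Sigma$, $W$ is injective and $\chi\ne0$. So $g$ has at most $2m$ poles in $\Sigma$, counted with multiplicity.

We claim that on the boundary of $\Sigma$ in the Riemann sphere,
$$g\text{ is finite and }g\notin(-\infty,0].\tag{3.5}$$
By symmetry it suffices to consider $|v|\ge1$. Condition (3.4) excludes $\ell_j^2=4i$, so
$$g(1)=L,\qquad g(\infty)=L+\sum_j2/\bar\ell_j,$$
and both values have positive real part.

At every other boundary point, we shall find an open half-plane, bounded by a line through $0$, which contains $\chi$ and all the $X_j,Y_j$. It then contains $\chi g$, and (3.5) follows.

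Drop the index $j$, and write $\phi=\arg\ell$, $W=W(v)$ and $\widetilde W=W(1/\bar v)$. Then
$$\arg X=\phi-\arg v-\arg(\ell^2-W),\qquad\arg Y=\arg v-\phi+\arg(\ell^2-\widetilde W).$$
For $\vartheta=\pi/4$ we have $\omega_\vartheta^2=2i$. For $\vartheta=\pi/3$ we have $\omega_\vartheta^2=\frac4{\sqrt3}e^{2i\pi/3}$, and (3.4) gives $\operatorname{Im}(e^{-i\pi/3}\ell^2)<2$. In the latter case, therefore,
$$\operatorname{Im}(e^{-i\pi/3}W)\ge2\implies\arg(\ell^2-W)\in(-2\pi/3,\pi/3).\tag{3.6}$$

**Step 2: the ray $v>1$.** Here $\chi>0$, $W=i\alpha$ with $\alpha>4$, and $\widetilde W$ lies on the negative imaginary axis. So $\arg Y$ lies between $\phi$ and $\pi/2-\phi$, and belongs to $(0,\pi/2)$.

- If $\vartheta=\pi/4$, then $\arg(\ell^2-W)\in(-\pi/2,\pi/4)$. The half-plane of arguments $(-\pi/4,3\pi/4)$ works for all $j$.
- If $\vartheta=\pi/3$, then (3.6) applies, and the half-plane of arguments $(\phi-\pi/3,\phi+2\pi/3)$ works.

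**Step 3: the ray $\arg v=\vartheta$, $|v|\ge1$.** Here $\arg\chi\in[0,\vartheta)$.

If $\vartheta=\pi/4$, both $W$ and $\widetilde W$ lie on the positive imaginary axis. So $1/X$ and $1/\bar Y$ are positive multiples of numbers $e^{i\pi/4}(\ell-i\alpha/\ell)$ with $\alpha>0$. Such a number has real part
$$(|\ell|+\alpha/|\ell|)\cos(\phi+\pi/4)>0.$$
The right half-plane works for all $j$.

If $\vartheta=\pi/3$, put $s=|v|^{-4}\in(0,1]$. Then
$$W=\frac{4i}{1+se^{-i\pi/3}},\qquad\widetilde W=\frac{4i}{1+s^{-1}e^{-i\pi/3}},\qquad\operatorname{Im}(e^{-i\pi/3}W)=\frac{4s+2}{s^2+s+1}\ge2.$$
By (3.6), $\arg X\in(\phi-2\pi/3,\phi+\pi/3)$. This interval has length $\pi$ and contains $\arg\chi$.

Next, $\arg(-\widetilde W)\in[-\pi/3,-\pi/6)$ and $2\phi<2\pi/3$. So $\arg(\ell^2-\widetilde W)\in(-\pi/3,2\phi)$, and $\arg Y\in(-\phi,\phi+\pi/3)$. As $\phi<\pi/3$, $Y$ lies in the same half-plane as $X$ and $\chi$. This completes the proof of (3.5).

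**Step 4: conclusion.** By (3.5), the image of $\partial\Sigma$ does not wind around $0$. So $g$ has as many zeros as poles in $\Sigma$. Thus $G'$ has at most $2m$ zeros in $(x_\vartheta,+\infty)$, and $G$ has at most $m$ local maxima there. The number $G'(x_\vartheta)=g(e^{i\vartheta})$ is real, hence positive by Step 3.

Finally let $L=0$. Step 3 still gives $G'(x_\vartheta)>0$. The local maxima of the nonconstant analytic function $G$ are strict, so they persist when a small positive multiple of $x$ is added. There are therefore at most $m$ of them. $\square$

### 3.4 Solution of the problem for $\theta_{\min}\le\pi/3$ (Robin) and $\theta_{\min}\le\pi/4$ (Ventcel)

*Proof of 1.D.* Take $\vartheta=\pi/3$ if $n=0$, and $\vartheta=\pi/4$ if $n=1$. Since $G$ is analytic and the extremal set is compact, $G$ has finitely many global minimum points on $[a,b]$. Let $y_1<\dots<y_N$ be those different from $a$.

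There is a local maximum of $G$ between any two consecutive $y_i$. There is also one in $(x_\vartheta,y_1)$. Otherwise, as $G'(x_\vartheta)>0$, the function $G$ would increase strictly on $[x_\vartheta,y_1]$, and we would have $G(a)<G(y_1)$.

Lemma 3.2 and Proposition 3.3 now give $N\le m\le n+1$. By Theorem 2.1 there are at least $n+2$ extremal points. Hence $N=m=n+1$, and $a$ is extremal.

For any $n+2$ points of $K$, Lemma 3.1 gives $e^{-\varepsilon}\le\delta_L^*$. Equality holds for the extremal points, by part 2 of Theorem 2.1. Conversely, if equality holds, then $P^*$ solves the problem on these points, and Lemma 3.1 shows that they are all extremal. This proves (1.4), the uniqueness of its minimizer, and (1.5).

It remains to locate $y_N$. All local maxima of $G$ in $(x_\vartheta,+\infty)$ lie to its left. So if $y_N<b$, then $G$ increases on $[y_N,+\infty)$.

For $L=0$ this is impossible, since $G(y_N)>0$ and $G\to0$ at infinity. For $L>0$ it implies that $P^*$ solves the problem on $[k_{\min},+\infty)$, and that $k_{n+1}=k_\infty<k_{\max}$. Hence $k_{n+1}=k_{\max}$ when $k_{\max}\le k_\infty$. When $k_{\max}\ge k_\infty$, the solution on the half-line alternates in $K$, so it equals $P^*$ and $k_{n+1}=k_\infty$. $\square$

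In particular, for $n=L=0$, the formula $\ell^*=\sqrt{\omega_{\min}\omega_{\max}}$ holds for all $k_{\max}$ if and only if $\theta_{\min}\le\pi/3$.

### 3.5 The Robin problem for $\theta_{\min}\ge\pi/3$

**Proposition 3.4.** *Let $n=0$ and $L>0$, with $\theta_{\min}$ arbitrary. There are two or three extremal points. If there are two, they minimize $\varepsilon(k_0,k_1)$ over all pairs in $K$, and (3.2) gives the solution. If there are three, the first is $k_{\min}$.*

*Proof.* With $t=x^2$ and $\ell=\ell^*$,
$$G'(x)=L+2\operatorname{Re}\frac{\ell(t-i)}{\ell^2t-(t+i)^2}.$$
As in [3, §3.1], this is a rational function of $t$ whose numerator has degree four. Its value at $t=0$ is $L+2\operatorname{Im}\ell>0$. So $G$ increases near $0$ and has at most two local maxima.

The argument of Section 3.4, with $0$ in place of $x_\vartheta$, leaves at most two extremal points besides $a$. Theorem 2.1 and Lemma 3.1 give the rest. $\square$

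*Proof of 1.E.* The quantity $8\sqrt{\xi\zeta}/(\xi^2+\zeta^2)$ is a positive, bounded, continuous and nonincreasing function of $B$. Moreover $B$ is continuous and nondecreasing in $\varepsilon$. So $\varepsilon_0$ exists and is unique.

Put $z_0=\xi+i\zeta$ and $M=|z_0|$. Since $1/\sqrt3\le\zeta/\xi\le\sqrt3$, the numbers $\xi$, $\zeta$, $M$ and $\varepsilon_0^{-2}$ are comparable up to absolute constants. In particular $1/M\le C\varrho$. Set
$$R=|\ell^{op}|^2=2\sqrt{\xi\zeta},\qquad y(x)=1-Lx/\varepsilon_0.$$

**Step 1: performance of $\ell^{op}$.** Let $x\in[a,b]$. If $y(x)\le0$, then $\delta_L(\ell^{op},w(x))\le e^{-\varepsilon_0}$. Assume $y=y(x)>0$, and put $N=\xi x+\zeta/x$. By the definitions,
$$R\le N,\qquad yx^2\le\xi x,\qquad x^{-2}\le\zeta/x.$$
We claim that
$$y\,(x^2+x^{-2}+R)\le(1+C/M)N.$$
For $x\ge1$ we have $x^{-2}\le CN/M$, and there are three ranges.

- If $x\le6$, then $x^2\le CN/M$ and $R\le N$.
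- If $6\le x\le\xi/2$, then $x^2\le N/2$ and $R\le3\xi\le N/2$.
- If $x\ge\xi/2$, then $yx^2\le N$ and $R\le CN/M$.

For $x\le1$, use the same ranges with $(1/x,\zeta)$ in place of $(x,\xi)$. This proves the claim.

By (2.1),
$$-\log\delta_0(\ell^{op},w(x))\ge\frac{\varepsilon_0N}{x^2+x^{-2}+R}\ge(1-C\varrho)\,\varepsilon_0y.$$
Adding $Lx=\varepsilon_0(1-y)$ gives $-\log h_L(\ell^{op})\ge(1-C\varrho)\varepsilon_0$.

**Step 2: three test points.** Write $\ell^*=\varepsilon_0z/2$, and put
$$\gamma=\min\big(1,\,-1-\varepsilon_0^{-1}\log\delta_L^*\big).$$
By Step 1, $\gamma\ge-C\varrho$. Consider the points
$$a,\qquad s=\sqrt{\zeta/\xi},\qquad u=\min\big(b,\varepsilon_0/(2L)\big),$$
with $u=b$ if $L=0$. The assumptions on the angles say that $a\le3^{-1/4}$ and $b\ge3^{1/4}$. So for small $\varrho$ the three points lie in $[a,b]$. Moreover
$$y(a),\,y(s)\ge1-C\varrho,\qquad y(u)\ge1/2,\qquad u\,y(u)=B.$$

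At each of these points, $-\log\delta_0(\ell^*,w(x))\ge\varepsilon_0(y+\gamma)$, and $y+\gamma\ge y(1+\gamma)-C\varrho$. Apply (2.1) and the inequality $\tanh d\ge d-d^3/3$. With $\Theta=1+\gamma-C\varrho\ge1/2$ and $C$ large enough, we get
$$\operatorname{Re}\big(z\overline{w(s)}\big)\ge\Theta\,\frac{\varepsilon_0^2|z|^2}4,\qquad\operatorname{Re}z+\frac{\operatorname{Im}z}{u^2}\ge\Theta B,\qquad\operatorname{Im}z+a^2\operatorname{Re}z\ge\Theta A.\tag{3.7}$$
The first inequality gives $|z|\le CM$.

**Step 3: combining the constraints.** Let
$$\nu=2z_0-\frac{4w(s)}{\varepsilon_0^2}=\frac{3\xi^2-\zeta^2}{2\xi}+i\,\frac{3\zeta^2-\xi^2}{2\zeta}.$$
Its real and imaginary parts lie in $[0,CM]$, and $\operatorname{Re}(z_0\bar\nu)=M^2$.

If $\operatorname{Re}\nu>0$, then $\xi=B\le u$, and (3.7) gives $\operatorname{Re}z\ge\Theta\xi-C/M$. If $\operatorname{Im}\nu>0$, then $\zeta=A$, and (3.7) gives $\operatorname{Im}z\ge\Theta\zeta-C/M$. In all cases,
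$$\operatorname{Re}\big((z-z_0)\bar\nu\big)\ge(\Theta-1)M^2-C.$$
On the other hand, the definition of $\varepsilon_0$ and the first inequality in (3.7) give
$$|z-z_0|^2+\operatorname{Re}\big((z-z_0)\bar\nu\big)=|z|^2-\frac4{\varepsilon_0^2}\operatorname{Re}\big(z\overline{w(s)}\big)\le(1-\Theta)|z|^2.$$
Therefore
$$|z-z_0|^2+(\Theta-1)(|z|^2+M^2)\le C.$$
It follows that $\gamma\le C\varrho$. For small $\varrho$, this is the upper bound on $-\log\delta_L^*$. Since $\Theta-1\ge-C\varrho$, it also follows that $|z-z_0|^2\le C\varrho M^2$. $\square$

## 4 Applications

In this section we return to the original units.

### 4.1 Optimal control

Distributed control of the Poisson equation with cost parameter $\nu$ reduces to $\eta=i/\sqrt\nu$, see [3, §4]. Then $\theta_{\min}\le\pi/4$, as is the case whenever $\operatorname{Im}\eta>0$ and $k_{\min}^2+\operatorname{Re}\eta\ge0$. So 1.D solves (1.1) for both Robin and Ventcel conditions, for every $\nu$, every frequency range and every overlap.

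The Robin parameter is found by minimizing the explicit function (3.2) over the single real variable $k_1$. Without overlap, the two complex Ventcel parameters are found in the same way from (3.3). By (2.3), the two roots of the Ventcel solution with overlap $2L$ are also the best two-sided Robin parameters for overlap $L$.

### 4.2 Damped waves

Let $\eta=-\kappa^2+i\sigma\kappa$, so that $\mu=\sigma\kappa/2$. Let $k_{\max}=\pi/h=\beta\kappa$, which means $2\beta$ grid points per wavelength. Fix $\sigma>0$, $\beta\ge2$ and $k_{\min}$, and let $\kappa\to\infty$. This is one of the regimes left open in [3, §5.3].

In the original units, $A=\operatorname{Im}\omega_{\min}\sim\kappa$ and $\varepsilon_0^2=8\sqrt{\mu\xi\zeta}/(\xi^2+\zeta^2)$. For $L=0$ and for $L=h$ we have $\varrho=\mathcal O(\kappa^{-1/4})$, so 1.E applies.

For $L=0$ we have $B\sim\kappa\sqrt{\beta^2-1}$, and
$$1-\delta_0^*\sim\left(\frac{2\cdot3^{3/4}\sqrt\mu}{\kappa\sqrt{\beta^2-1}}\right)^{1/2},\qquad\arg\ell^*\to\frac\pi6.$$
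For $L=h$ we have $B\le\varepsilon_0/(4L)=o(\kappa)$, and
$$1-\delta_h^*\sim\left(\frac{2\cdot3^{3/4}\sqrt\mu}\kappa\right)^{1/2},\qquad\arg\ell^*\to\frac\pi3.$$
So one cell of overlap improves the rate only by the factor $(\beta^2-1)^{1/4}$, but it doubles the limiting argument of the best parameter.

## 5 Extensions

Three cases are not settled here.

- For $n=0$, $L>0$ and $\theta_{\min}>\pi/3$, we have no exact formula when there are three extremal points. The solution is then characterized by 1.B, and approximated by 1.E under the assumptions stated there.
- For $n=1$, we do not know whether $\pi/4$ can be replaced by $\pi/3$ in 1.D. The half-planes used for $\vartheta=\pi/3$ in Proposition 3.3 depend on the root, so the proof does not extend to two roots.
- For $n\ge2$, Theorem 2.2 concerns large overlap. We have not studied uniqueness for small overlap on an unbounded frequency interval.
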